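# A Strict Round Hierarchy for Regret Limiting Reductions to Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary classification is complete for finite supervised learning tasks under error limiting reductions. We ask what remains when a reduction must transform *regret* instead of error. We consider reductions that encode one example at a time and make a bounded number of oracle calls, with no limit on computation. For every $T$, we construct a subset classification task with countably many labels that is solved by $T$ adaptive calls, with regret $O(T\epsilon^{1/3})$ for oracle regret $\epsilon$. With $T-1$ rounds, every reduction can be made to err almost always, on an almost noise-free problem, by classifiers of arbitrarily small regret. We also show that no bounded number of calls solves the task of predicting a line through a point of the integer plane. The hard problems have finite support, so they also exclude size-independent guarantees for the finite versions of these tasks.

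## 1 Introduction

A learning reduction solves one task with a learner for another. Beygelzimer, Dani, Hayes, Langford and Zadrozny [1] formalized this idea and showed that every task with finitely many predictions reduces to binary classification in a single call. They observed that their definition lets a reduction turn an easy problem into a hard one, and asked what can be proved under stronger definitions.

The standard strengthening charges the oracle only for its *regret*, the amount by which its error exceeds the least possible error. A reduction is then no longer excused by noise that it created itself.

This paper determines two limits on extending the completeness theorem to that setting. Both concern reductions that encode examples individually and make a bounded number of calls.

1. **Every additional round solves new tasks.** For each $T$, there is a countable task that $T$ calls solve and that $T-1$ rounds of parallel calls do not solve with any regret guarantee tending to zero.
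2. **Binary classification is not complete, even for a very simple task.** Suppose that an example is a point of $\mathbb Z^2$, and a prediction is a line, correct if it contains the point. No bounded number of calls solves this task.
3. **A multiclass oracle does not help.** Both lower bounds hold for it as well.

In all these tasks the loss is $0$ or $1$, and two distinct points have at most one correct label in common.

## 2 Prior Work

Sensitive error correcting output codes [2] turn binary regret $\epsilon$ into multiclass regret $4\sqrt\epsilon$ in one round. Their cost-sensitive guarantee grows with the sum of the costs. For $r$ labels, the adaptive filter tree [3] has cost-sensitive regret $r\epsilon/2$, and error-correcting tournaments [3] have multiclass regret $5.5\epsilon$. In these results, adaptivity improves a rate or a running time.

Known lower bounds also concern rates. The regret ratio is at least $2$ for multiclass classification with many labels [3], and at least $r-1$ when only one label's reward is observed [4]. We know of no earlier result showing that an additional round enlarges the class of reducible tasks.

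Interaction has been studied in communication complexity and local privacy [5, 6, 7]. Integer point–line incidence is known to have no constant-cost randomized protocol [8], a close relative of our second result. Those lower bounds limit communication or samples. A call in our model can return unlimited information, and an exact oracle can reveal the entire distribution in one call.

Several of our tools are borrowed. Lemma 1 is the estimator of [2] with random signs. Lemma 2 adapts group testing for frequent items [9]. Describing a forest by parent pointers comes from adjacency labeling [10]. Splitting an integrable function into flat and peaked parts goes back to Kadec and Pełczyński [11]. Gluing structures along a hypergraph of high girth follows Nešetřil and Rödl [12]. Section 6.2 uses the energy increment argument of additive combinatorics.

## 3 The Regret Limiting Reduction Model

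### 3.1 Basic Definitions

Following [1], a *task* is a triple $(K,Y,\ell)$, and a *problem* is a distribution $D$ on $X\times K$. A hypothesis $h:X\to Y$ has loss $E_D\,\ell(k,h(x))$. The *Bayes loss* is the infimum over all hypotheses. The *regret* of $h$ is its loss minus the Bayes loss.

**Definition 1.** A *configuration* is a set of points with a family of subsets called *lines*, any two of which share at most one point. Its *incidence task* takes $K$ to be the points, $Y$ the lines, and $\ell(k,y)=I(k\notin y)$. A set is *collinear* if it lies in a line or has at most one point.

An incidence task is a case of subset classification: the correct labels for $k$ are the lines through it. The *plane task* has $K=\mathbb Z^2$ and all straight lines through two integer points.

### 3.2 Reductions

**Definition 2.** A *$T$-round reduction* makes a fixed finite number of calls in each of $T$ rounds.

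- Each call has an *encoder*, which maps an example $(x,k)$ to a finite measure on $X'\times\{\pm1\}$, read as importance weighted binary examples. The space $X'$ is arbitrary. The encoder may depend in any way on classifiers from earlier rounds.
- The call's *induced distribution* is the average of these measures under $D$, scaled to mass one. The oracle returns a classifier on $X'$, whose regret is measured on this distribution. An empty call has regret zero.
- The output is a possibly randomized hypothesis determined by the returned classifiers.

The reduction is *regret limiting* if there is a continuous nondecreasing $g$ with $g(0)=0$ such that, on every problem, classifiers of regret at most $\epsilon$ yield an output of regret at most $g(\epsilon)$.

As in Definition 4 of [1], the induced distribution comes from encoding a single test example, and the guarantee must hold for every test distribution. We therefore regard the training set, and any random seed shared by the whole run, as fixed parts of the reduction.

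**Definition 3.** We say that *$T$ rounds fail* on a task if, for every $\epsilon>0$, there is a finite $V\subseteq K$ with the following property. For every $T$-round reduction, some problem on $X\times V$ has Bayes loss at most $\epsilon$, and some classifiers of regret at most $\epsilon$ make the output's loss at least $1-\epsilon$.

Failure excludes every choice of $g$. We can now state the results.

**Theorem 1.** *(Hierarchy) For every $T\ge1$ there is a countable incidence task $\mathcal T_T$ with the following properties.*

Upper bound: *It has a regret limiting reduction with $T$ calls and $g(\epsilon)=90T\epsilon^{1/3}$.*

Lower bound: *$T-1$ rounds fail on it.*

**Theorem 2.** *(Incompleteness) For every $T$, $T$ rounds fail on the plane task.*

## 4 Examples of Regret Limiting Reductions

This section proves the upper bound. Every binary example here includes $x$ among its features. Fix $x$, and let $P$ be the conditional distribution of $k$.

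Let $G$ be the density of positive weight minus negative weight generated by $P$. The *excess* of a classifier $h$ at $x$ is $e=\int(-hG)_+$. If every example generates weight at most $c$ and $h$ has regret $\epsilon$, then $E_x e\le c\epsilon$.

### 4.1 Two Uses of a Single Call

**Lemma 1.** *(Estimation, after [2]) For countably many disjoint sets $S_c\subseteq K$, a call of weight at most $1$ gives estimates satisfying $\sum_c(\hat p_c-P(S_c))^2\le4e$.*

*Proof.* The features are independent uniform signs $\sigma=(\sigma_c)$ and a uniform $\tau\in[-1,1]$. Put $\sigma(k)=\sigma_c$ for $k\in S_c$, and $\sigma(k)=0$ outside these sets. Use the sign of $\sigma(k)-\tau$ as the label and its magnitude as the importance. Then $G=m(\sigma)-\tau$, where $m(\sigma)=\sum_c\sigma_cP(S_c)$.

Let $\hat m(\sigma)=E_\tau h(\sigma,\tau)$. On one side of $m(\sigma)$, the wrongly classified thresholds have total length at least $|\hat m-m|$. Hence $e\ge E(\hat m-m)^2/4$. Set $\hat p_c=E[\hat m(\sigma)\sigma_c]$ and apply Bessel's inequality. ∎

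**Lemma 2.** *(Listing) Let $S\subseteq K$ be finite and $b\ge1$. There is a call, generating weight $5$ from each point of $S$ and none from other points, that yields a list $W\subseteq S$ with $|W|\le32b^2$. The points $v\in S\setminus W$ with $P(v)\ge b^{-2}$ have total mass at most $8e$.*

*Proof.* Let $R$ contain each point of $S$ independently with probability $\rho=1/(8b^2)$. A point $k\in S$ generates a positive example of weight $1$, with feature $R$ conditioned on $k\in R$. It also generates a negative example of weight $4$, with unconditioned $R$. Thus
$$G(R)=P(R)/\rho-4P(S).$$

Let $q=\Pr[h(R)=1]$ and $q_v=\Pr[h(R)=1\mid v\in R]$. Take $W=\{v:q_v\ge q+1/4\}$. Bessel's inequality for the standardized indicators of $v\in R$ gives $\rho\sum_v(q_v-q)^2\le1/4$. So $|W|\le4/\rho=32b^2$.

If $q\ge1/2$, then $e\ge4qP(S)-P(S)\ge P(S)$, and we are done. Otherwise, call $v$ heavy if $P(v)\ge b^{-2}$. Whenever $R$ contains a heavy point, $G(R)\ge P(R)/(2\rho)$. Therefore
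$$e\ge\tfrac12\sum_{v\text{ heavy}}P(v)(1-q_v).$$
Every $v\notin W$ has $q_v<3/4$, which gives the claim. ∎

### 4.2 The Tasks

A finite configuration has *level 1* if its lines are disjoint. It has *level $t+1$* if it comes with an integer $b\ge1$ and finitely many subsets, called *blocks*, such that:

1. each block has at most $b$ points and carries a configuration of level $t$;
2. the lines of the whole configuration are the lines of its blocks;
3. the bipartite graph joining blocks to their points has no cycle through $32b^2$ or fewer points.

In particular, two blocks share at most one point. Let $\mathcal T_T$ be the incidence task of the disjoint union of all level $T$ configurations, one of each isomorphism type. We call these configurations its *components*.

### 4.3 The Algorithm

Before call $t$, each configuration $\Pi$ at nesting depth $t$ has a set $\Pi^\circ\subseteq\Pi$ of *assigned* points, and these sets are disjoint. At depth $1$ the configurations are the components, and $\Pi^\circ=\Pi$.

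For $t<T$, call $t$ applies Lemma 2 to every $\Pi^\circ$, using the integer $b$ of $\Pi$. The name of $\Pi$ is added to the features, so this is one call of weight at most $5$.

Let $W$ be the list obtained for $\Pi$. By condition 3, the graph joining $W$ to the blocks of $\Pi$ is a forest. Root each tree that meets $W$ at a point, and assign every other point of $W$ to its parent block. Each block receives all its points in $W$ except at most one.

A line $y$ belongs to a chain of configurations $\Pi_1\supseteq\dots\supseteq\Pi_T$. Its *core* is $y\cap\Pi_T^\circ$, and the cores of distinct lines are disjoint. Call $T$ applies Lemma 1 both to the cores and to the single points, with total weight at most $2$.

Write $W_t$ and $b_t$ for the list and the integer of $\Pi_t$. Then $y$ is the disjoint union of

- its core;
- at most $T-1$ single points;
- the sets $L_t=(y\cap\Pi_t^\circ)\setminus W_t$ for $t<T$.

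Estimate $P(L_t)$ by summing the estimates of its points and clipping to $[0,1/b_t]$. Estimate $P(y)$ by adding the estimates of its pieces. Predict a line with the largest estimate, or any line if no estimate is positive.

*Proof (of Theorem 1, upper bound).* Let $e_t$ be the excess of call $t$. The core and each single point are estimated within $2\sqrt{e_T}$.

Since $|L_t|\le b_t$, Lemma 2 gives $P(L_t)\le1/b_t+8e_t$. By Lemma 1 and Cauchy–Schwarz, the clipped estimate has error at most
$$8e_t+\min\{1/b_t,\;2\sqrt{b_te_T}\}\le8e_t+(4e_T)^{1/3}.$$
The same interpolation bounds a clipped estimate by the $2/3$ power of the $\ell_2$ norm of the point estimates in its component. So line estimates tend to zero along the components, and a positive supremum is attained.

The regret at $x$ is therefore at most
$$2\Big(2T\sqrt{e_T}+T(4e_T)^{1/3}+8\sum_{t<T}e_t\Big).$$
Average over $x$, using concavity, $Ee_T\le2\epsilon$, and $Ee_t\le5\epsilon$. For $\epsilon\le1$ the result is at most $90T\epsilon^{1/3}$. ∎

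## 5 Lower Bounds on Rounds

The adversary hides a line inside nested random configurations and discloses one configuration per round. We first describe what such an adversary needs, and then show how to add a round.

### 5.1 Hiding Schemes

For a distribution $P$, write $Pf=\sum_vP(v)f(v)$.

**Definition 4.** Let $0<\eta<1$. A *$(t,\eta)$-scheme* on a finite configuration $V$ consists of a finite probability space, a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_t$ with $\mathcal F_0$ trivial, and a random distribution $P$ on $V$. With $P_j=E[P\mid\mathcal F_j]$, we require:

(a) $P_0$ is uniform.

(b) With probability at least $1-\eta$, $P$ is uniform on a collinear set of at least $1/\eta$ points.

(c) $E\max_{S\text{ collinear}}P_t(S)\le\eta$.

(d) For all $1\le j\le t$, $f:V\to\mathbb R$ and $w\in\mathbb R$,
$$E\big[\,|w+Pf|-|w+P_jf|\;\big|\;\mathcal F_{j-1}\big]\le\eta\,P_{j-1}|f|.$$

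For example, take an $s\times s$ grid with $s\ge1/\eta$, and let $P$ be uniform on a random row. This is a $(0,\eta)$-scheme, whether the lines are just the rows or all straight lines.

**Lemma 3.** *If, for every $\eta$, some finite set of points of an incidence task carries a $(t,\eta)$-scheme, then $t$ rounds fail on that task.*

*Proof.* Fix a scheme and a reduction. Let $x$ be uniform on $\{1,\dots,n\}$, and take the conditional distributions $P^x$ to be independent copies of $P$. We let $n\to\infty$ and put $\nu=\lceil\sqrt n\rceil$. Since the scheme is finite, there is a constant $\kappa$ with $P,P_j\le\kappa P_{j-1}$ pointwise for all $j$.

*The oracle.* Each $x$ is *live* or *retired*, and initially all are live. Before round $j$, the oracle has disclosed $\mathcal F_{j-1}$ for live $x$ and everything for retired $x$. Its answers depend only on disclosed information. Given that information, the encoders of round $j$ are fixed and the live copies are independent.

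Consider one call of this round. Let $f_{x,q}(v)$ be the signed density generated by $(x,v)$ at $q\in X'$, relative to a common dominating measure. Let $m_x(v)\ge\int|f_{x,q}(v)|\,dq$ be the total weight generated.

For live $x$, put $\omega_x=P^x_{j-1}m_x$. Let $\omega_*$ be the $\nu$-th largest of these numbers, and set
$$\Omega=\sum_{x\text{ live}}\min(\omega_x,\omega_*)\ge\nu\omega_*.$$
After computing these quantities for every call of the round, retire the $\nu$ values of $x$ with largest $\omega_x$ for each call. Disclose $\mathcal F_j$ for those still live. The oracle returns $h=\operatorname{sign}G'$, where
$$G'(q)=\sum_{x\text{ retired}}P^xf_{x,q}+\sum_{x\text{ live}}P_j^xf_{x,q}.$$

*Its regret.* The true signed density is $G(q)=\sum_xP^xf_{x,q}$. The regret of $h$ is
$$\frac{\int|G|-\int|G'|-\int h(G-G')}{2\sum_xP^xm_x}.\tag{1}$$
If $\omega_*=0$, then $G=G'$ and the regret is zero. Assume $\omega_*>0$.

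For the numerator, condition also on the retired copies. Replace $P_j^x$ by $P^x$ for one live $x$ at a time. At each replacement the other summands are independent of copy $x$, so (d) applies with their sum as $w$. Integrating over $q$ gives
$$E\int|G|-E\int|G'|\le\eta\sum_{x\text{ live}}\omega_x\le\eta\Omega.$$

Resampling one live copy changes either integral by at most $2\kappa\omega_x$. Also, $\sum_{x\text{ live}}\omega_x^2\le\omega_*\Omega\le\Omega^2/\nu$. By the Efron–Stein inequality, both integrals have variance $O(\kappa^2\Omega^2/\nu)$.

Given the new disclosures, $\int h(G-G')$ is a sum of independent centered terms bounded by $2\kappa\omega_x$. It therefore has mean zero and obeys the same variance bound.

For the denominator, $\sum_xP^xm_x$ is at least the sum of $\min(1,\omega_*/\omega_x)P^xm_x$ over the $x$ that were live at the start of the round. Given the information at that time, this sum has mean $\Omega$ and variance at most $\kappa^2\Omega^2/\nu$.

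By Chebyshev's inequality, (1) is at most $\eta$ with probability $1-o(1)$. The number of calls is fixed, so this holds for all calls together.

*The output.* Only $o(n)$ values of $x$ are ever retired. At any other $x$, the output's conditional probability of being correct is at most $\max_{S\text{ collinear}}P_t^x(S)$. By (c), its expected accuracy is at most $\eta+o(1)$. By (b), the expected Bayes loss is at most $\eta$.

Markov's inequality now gives an outcome in which the accuracy and the Bayes loss are both at most $5\eta$, and every call has regret at most $\eta$. ∎

### 5.2 Adding a Round

A map between configurations is *faithful* if it is injective and a set is collinear exactly when its image is. We write $E_S$ for the uniform average over a set $S$.

**Definition 5.** Let $\mathcal A$ and $\mathcal V$ be families of finite configurations. We say that $\mathcal A$ *spreads into* $\mathcal V$ if, for every $\gamma>0$, there are numbers $\Gamma(A)\ge1$, $A\in\mathcal A$, with the following property.

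For any $A_1,\dots,A_B\in\mathcal A$ and $\lambda>0$, there are $V\in\mathcal V$, a random *cell* $C\subseteq V$, and random maps $\varphi_i:A_i\to C$ satisfying, for all $i$, all distinct $u,u'\in A_i$, and all $g:V\to\mathbb R$:

(S0) A uniform point of $C$ is uniform on $V$. Given $C$, each $\varphi_i(u)$ is uniform on $C$. Each $\varphi_i$ is faithful with probability at least $1-\gamma$.

(S1) $E\operatorname{Cov}\big(g(\varphi_i(u)),g(\varphi_i(u'))\mid C\big)\le\lambda E_Vg^2$.

(S2) $E\big[g(\varphi_i(u))g(\varphi_i(u'))\mid C\big]\le\Gamma(A_i)(E_C|g|)^2+\lambda E_Cg^2$.

The main step is the next lemma. It compares the average of $f$ over a random configuration with its average over the hidden line. Small values of $f$ average out on both. Large values occur in isolation and contribute equally to both expected magnitudes. Only a middle range distinguishes the two, and configurations of very different sizes have disjoint middle ranges.

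**Lemma 4.** *Suppose that $\mathcal A$ spreads into $\mathcal V$, and that for every $\eta$ some member of $\mathcal A$ carries a $(t,\eta)$-scheme. Then for every $\eta$ some member of $\mathcal V$ carries a $(t+1,\eta)$-scheme.*

*Proof.* Set $B=\lceil14/\eta\rceil$, $\gamma=\eta/2$ and $\alpha_1=1$. For $i=1,\dots,B$, choose $A_i$ with a $(t,\eta_i)$-scheme and define $\alpha_{i+1}$, where
$$\eta_i=\frac1{4B^2\alpha_i},\qquad\alpha_{i+1}=B\,\Gamma(A_i)\,|A_i|.$$
The $\alpha_i$ increase because $|A_i|\ge1/\eta_i$. Apply Definition 5 with $\lambda=1/(2B^2\alpha_{B+1})$.

The new scheme draws $i$ uniformly, draws $(C,\varphi_i)$, and independently runs the scheme on $A_i$. Its distribution $P$ is the image under $\varphi_i$ of the result. The first stage discloses $(i,C,\varphi_i)$, and later stages follow the scheme on $A_i$. In particular, $P_1$ is the image of the uniform distribution on $A_i$.

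Property (a) follows from (S0). Properties (b) and (c) follow from faithfulness and $\gamma+\eta_i\le\eta$. For $j>1$, property (d) is inherited by applying it to $f\circ\varphi_i$. It remains to prove, with $\omega=E_V|f|$, that
$$E|w+Pf|-E|w+P_1f|\le14\omega/B.\tag{2}$$

*Three ranges.* Put $\omega_C=E_C|f|$, so that $E\omega_C=\omega$. Cells with $\omega_C=0$ contribute nothing and are omitted. Let $M$ be the integer power of two with
$$|w|+\omega_C\le M<2(|w|+\omega_C).$$
Fix $i$. Split $f=f^-+f^\circ+f^+$ according to whether $|f|$ lies in $[0,\alpha_iM]$, $(\alpha_iM,\alpha_{i+1}M]$ or $(\alpha_{i+1}M,\infty)$. Let $a=w+E_Cf^-$, and note that $|a|\le M$.

*Small values.* Let $Z=Pf^--E_Cf^-$ and $Z_1=P_1f^--E_Cf^-$. Both are centered given $C$. Denote their conditional variances by $\sigma^2$ and $\sigma_1^2$.

By (b), the distribution drawn on $A_i$ has expected sum of squared masses at most $2\eta_i$. The same bound holds for the uniform distribution on $A_i$. Expanding the square and using (S1) gives, for every fixed $g$,
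$$E(Pg-E_Cg)^2\le(2\eta_i+\lambda)E_Vg^2,$$
and likewise for $P_1$.

Apply this to $g_k=f\cdot I(|f|\le\alpha_i2^k)$, multiply by $2^{-k}$, and sum over $k\in\mathbb Z$. We have $\sum_k2^{-k}g_k^2\le2\alpha_i|f|$ pointwise, and $\alpha_i(2\eta_i+\lambda)\le B^{-2}$. Hence
$$E[\sigma^2/M]\le2\omega/B^2,\qquad E[\sigma_1^2/M]\le2\omega/B^2.\tag{3}$$

*An upper bound for $P$.* Given $C$, the mean of $|a+Z|$ is at most $\sqrt{a^2+\sigma^2}$. If $M\le8\omega_C$, this exceeds $|a|$ by at most $\sigma\le\sqrt{8\omega_C\sigma^2/M}$. Otherwise $|a|>M/2-2\omega_C>M/4$, and it exceeds $|a|$ by at most $2\sigma^2/M$. Cauchy–Schwarz and (3) give
$$E|w+Pf|\le E\big[|a|+E_C|f^+|+E_C|f^\circ|\big]+6\omega/B.\tag{4}$$

*A lower bound for $P_1$.* Let $\mathcal E$ be the event that $f^+$ is nonzero somewhere on $\varphi_i(A_i)$. Checking separately on $\mathcal E$ and its complement shows that
$$|a+Z_1+P_1f^+|\ge\operatorname{sign}(a)(a+Z_1)+|P_1f^+|-2|a+Z_1|\,I(\mathcal E).\tag{5}$$
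The first term on the right has conditional mean $|a|$. Markov's inequality and a union bound give $\Pr[\mathcal E\mid C]\le\omega_C/(BM)$. By (3) and Cauchy–Schwarz,
$$E\big[|a+Z_1|\,I(\mathcal E)\big]\le\omega/B+\sqrt{2\omega^2/B^3}\le2\omega/B.$$

For the middle term of (5), we use
$$\Big|\sum_u z_u\Big|\ge\sum_u|z_u|-\sum_{u\ne u'}\sqrt{|z_uz_{u'}|},$$
where the last sum is over ordered pairs. This follows by separating a term of largest magnitude. Apply (S2) to $g=\sqrt{|f^+|}$, for which $E_Cg\le\omega_C/\sqrt{\alpha_{i+1}M}$. We obtain
$$E\big[|P_1f^+|\mid C\big]\ge E_C|f^+|-|A_i|\Big(\frac{\Gamma(A_i)\omega_C^2}{\alpha_{i+1}M}+\lambda\omega_C\Big)\ge E_C|f^+|-\frac{2\omega_C}B.$$
Together these bounds give
$$E|w+P_1f|\ge E\big[|a|+E_C|f^+|-E_C|f^\circ|\big]-6\omega/B.\tag{6}$$

*The middle range.* Subtract (6) from (4) and average over $i$. Neither $C$ nor $M$ depends on $i$, so the $B$ middle ranges are disjoint. The average of $E[E_C|f^\circ|]$ is therefore at most $\omega/B$. This proves (2). ∎

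## 6 The Structure of Regret Limiting Reductions

Both lower bounds now follow by constructing maps that satisfy Definition 5.

### 6.1 Every Round Counts

We use Friedman's theorem [13]. Fix $d\ge2$, and form a $2d$-regular multigraph from $d$ independent uniform permutations of $N$ points. With probability tending to one as $N\to\infty$, all its eigenvalues except the largest have magnitude at most $2\sqrt{2d-1}+1$.

**Proposition 1.** *The configurations of level $t$ spread into those of level $t+1$.*

*Proof.* Take $\Gamma=1$ and $C=V=\{1,\dots,N\}$. Let $b=\max_i|A_i|$, and choose $d\ge2$ with $2\sqrt{2d-1}+1\le2d\lambda$. For each $i$, each $s\le d$ and each $u\in A_i$, draw an independent uniform permutation $\pi_{i,s,u}$ of $V$. Define
$$\varphi_i(u)=\pi_{i,s,u}(v),\qquad(s,v)\text{ uniform}.$$

Each $\varphi_i(u)$ is uniform. For $u\ne u'$, the pair $(\varphi_i(u),\varphi_i(u'))$ is a random edge of the graph generated by the $d$ independent uniform permutations $\pi_{i,s,u'}\pi_{i,s,u}^{-1}$. Friedman's theorem gives (S1) and (S2) for all pairs, with probability $1-o(1)$ over the permutations.

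Join each triple $(i,s,v)$ to its image points, forming a bipartite multigraph. There are $O(N^{2l})$ possible cycles through $l$ points, and each is present with probability $O(N^{-2l})$. This includes $l=1$, which corresponds to a noninjective map. So the expected number of triples on cycles through at most $32b^2$ points is bounded as $N$ grows.

For large $N$, fix permutations for which (S1) and (S2) hold and, for each $i$, at most a fraction $\gamma$ of the triples lie on such cycles. Make every other triple a block carrying a copy of its $A_i$. The resulting configuration has level $t+1$. Distinct blocks share at most one point, so the map onto each block is faithful. ∎

*Proof (of Theorem 1, lower bound).* A grid whose lines are its rows has level $1$, and large grids carry $(0,\eta)$-schemes. Applying Proposition 1 and Lemma 4 a total of $T-1$ times gives $(T-1,\eta)$-schemes on configurations of level $T$. Apply Lemma 3. ∎

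### 6.2 Incompleteness

A *grid* now means a set $\{0,\dots,s-1\}^2$ with all straight lines.

**Proposition 2.** *The family of grids spreads into itself.*

*Proof.* Assume $\gamma<1$. For a grid of side $s$, put $\Delta=\lceil8s/\gamma\rceil$ and $\Gamma=\Delta^2$. Given grids of sides $s_1,\dots,s_B$, let $m=(\max_is_i)!$. Let $J$ be a large common multiple of the corresponding $\Delta_i$, and let $V$ be the grid of side $(Jm)^J$.

*Cells.* Partition each coordinate into $J$ equal intervals, and partition each interval by residue modulo $m$. This splits $V$ into affine copies of a smaller grid. Repeat within each copy, to depth $J$. Choose $j$ uniformly from $\{0,\dots,J-1\}$, and let $C$ be a uniform cell of depth $j$. We use the grid coordinates of $C$, whose side is $N=(Jm)^{J-j}$.

*Maps.* Fix $i$ and drop it from the notation. Let $v$ be uniform on $C$. Let $L$ be an independent $2\times2$ matrix with independent entries uniform on $\{0,\dots,N/\Delta-1\}$. Set
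$$\varphi(u)=v+Lu\pmod N.$$
Each $\varphi(u)$ is uniform on $C$. Some point wraps around with probability at most $4s/\Delta\le\gamma/2$. The matrix is singular with probability at most $2\Delta/N\le2\Delta/J$. Outside these events, $\varphi$ is the restriction of an invertible affine map and is faithful. This gives (S0) for large $J$.

Fix $u\ne u'$, and let $\mu$ be the law of $L(u'-u)$ modulo $N$. Some coordinate $d$ of $u'-u$ is nonzero, and $|d|<s\le\Delta$. With the other column fixed, distinct values of the column multiplying $d$ give distinct values of $L(u'-u)$ modulo $N$. Thus every atom of $\mu$ is at most $\Delta^2/N^2$. Since $\varphi(u)$ is independent of $L$, this gives (S2).

*Covariance.* On $C$, write $g-E_Cg=g'+g''$, where $g'$ is constant on each child cell and $g''$ has mean zero on each child cell. Define $\Theta g(z)=\sum_y\mu(y-z)g(y)$, and let $\|\cdot\|$ be the $L_2$ norm for the uniform distribution on $C$. The operator $\Theta$ is a contraction.

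Two points in the same child cell differ by a vector whose coordinates are multiples of $m$ and have magnitude below $N/J$. Since $d$ divides $m$, translating $\mu$ by this vector amounts to shifting one column of $L$ by integers of magnitude below $N/J$. This changes $\mu$ by at most $4\Delta/J$ in $\ell_1$.

The map $g\mapsto\Theta g''$ has kernel $\mu(y-z)-E_{y'}\mu(y'-z)$, where $y'$ is uniform on the child cell of $y$. Its absolute sum over $y$ is at most $2$, and over $z$ is at most $4\Delta/J$. Schur's test gives $\|\Theta g''\|\le\sqrt{8\Delta/J}\,\|g\|$. The conditional covariance in (S1) is therefore
$$\langle g'+g'',\Theta(g'+g'')\rangle\le\|g\|\Big(\|g'\|+\sqrt{8\Delta/J}\,\|g\|\Big).$$

The functions $g'$ at the $J$ depths are orthogonal martingale increments on $V$, so $E\|g'\|^2\le E_Vg^2/J$. By Cauchy–Schwarz, (S1) holds with coefficient $(1+\sqrt{8\Delta})/\sqrt J$. This is below $\lambda$ for large $J$. ∎

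*Proof (of Theorem 2).* Grids carry $(0,\eta)$-schemes. By Proposition 2, Lemma 4 and induction, they carry $(T,\eta)$-schemes for all $T$ and $\eta$. Apply Lemma 3. ∎

### 6.3 Other Primitives

**Corollary 1.** *The lower bounds of Theorems 1 and 2 also hold if the oracle solves multiclass classification with countably many labels.*

*Proof.* Replace each multiclass call by the binary call of Lemma 1, and predict a class with the largest estimate, or any class if no estimate is positive. This preserves the rounds and turns binary regret $\epsilon$ into multiclass regret at most $4\sqrt\epsilon$. Apply the theorems to the composed reduction. ∎

Error limitation sees none of these distinctions. On any finite incidence task, one can choose a cheapest label for each example and apply the Hadamard code reduction, with its calls merged into one. By Theorem 4 of [1], binary *error* $\epsilon$ then gives loss within $4\epsilon$ of the examplewise minimum, whatever the size of the task.

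## 7 Concluding Remarks

When a reduction must limit regret, each round of adaptivity enlarges the class of solvable tasks, and the plane task lies outside all these classes. Several questions remain.

1. **Size.** Our hard configurations are very large. How many rounds does the $N\times N$ grid need for a guarantee independent of $N$?
2. **Computation.** The upper bound is informational, as are the reductions defined in [1]. Is the hierarchy strict for tasks whose reductions run in time polynomial in the length of an example?
3. **Characterization.** Is there a combinatorial invariant of $(K,Y,\ell)$ that equals the least sufficient number of rounds?
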